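# Matrix completion with fake and hijacked columns: Computation-robustness-rank tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact completion of a rank-$r$ matrix from a random fraction $p$ of its entries when a fraction $\gamma$ of the columns is adversarial. Chen, Xu, Caramanis and Sanghavi showed that recovery can be impossible once $\gamma\gtrsim p/r$, but their example has repeated columns. For matrices in general position, exhaustive search tolerates $\gamma$ of order $p$. We show that what can be done efficiently depends on how the adversary obtains its columns. If it can take over existing columns, recovery is NP-hard under randomized reductions at $\gamma=p/r^{1-\epsilon}$ for every $\epsilon>0$, even for incoherent matrices. This exponent is tight. If it can only inject new columns, a new polynomial-time algorithm tolerates $\gamma$ of order $p/\sqrt r$ on large, sparsely sampled matrices. Under full observation, injection is also NP-hard at $\gamma=1/r^{1-\epsilon}$. The hardness proofs rest on linear systems in $N$ unknowns that have one solution of sparsity $N^{\epsilon}$ and no independent solution of sparsity $N^{1-\epsilon}$.

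## 1 Introduction

Chen, Xu, Caramanis and Sanghavi [1] asked how many manipulated columns matrix completion can withstand. For a $\mu$-incoherent matrix of rank $r$ sampled at rate $p$, their algorithm tolerates a fraction $\gamma\approx p/(\mu r)^{3/2}$, up to logarithmic factors. They also proved that no algorithm tolerates $\gamma\ge 2p/(\mu r)$. They closed by asking how computational complexity enters these tradeoffs.

Their lower bound uses a block matrix in which only a $1/(\mu r)$ fraction of the columns carry information about the attacked block. An arbitrarily small generic perturbation of the factors removes this obstruction, and the matrix is then identifiable for $\gamma$ of order $p$. So for almost all matrices, identifiability does not explain why robustness should decrease with the rank.

We prove that computation does. Against an adversary who takes over existing columns, the threshold for polynomial time is $p/r^{1-o(1)}$, unless $\mathrm{NP}=\mathrm{RP}$. This is a statistical-computational gap with a tight exponent, under random sampling, and it needs no average-case hypothesis.

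We also show that this barrier can be crossed when the adversary only adds columns, as in [1]. The columns that are *not* observed in a row show what an honest sample for that row should look like. An attack concentrated on the row distorts this comparison, and an efficient algorithm can exploit the distortion.

**Paper Organization.** Section 2 sets up the problem. Section 3 states the results and then discusses related work. Sections 4, 5 and 6 prove the three theorems, with supporting arguments in the appendices. Section 7 concludes.

### 1.1 Motivating Applications

**Collaborative Filtering.** A manipulator may register fake accounts, or may bribe or hijack real users who have already rated the target item. Our results show that these attacks have different computational thresholds.

**Robust PCA.** With full observation, the problem is to find a subspace in the presence of outliers. For inliers in general position, Maunu and Lerman [3] showed that a constant inlier-to-outlier ratio suffices statistically. They suggested that the ratio of order $r$ needed by known algorithms is a computational threshold. We confirm this up to a factor $r^\epsilon$.

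### 1.2 Main Contributions

1. We determine the polynomial-time threshold against takeover, up to a factor $r^\epsilon$.
2. We give a polynomial-time algorithm against injection that exceeds this threshold by a factor of nearly $\sqrt r$ when the sampling is sparse.
3. We reduce satisfiability to finding a unique sparse kernel vector, with uniqueness gap $N^{1-\epsilon}$, over all fields at once.

## 2 Problem Setup

The ground truth $L_0$ is an $m\times n$ integer matrix of rank $r$ whose entries have at most $b$ bits. An algorithm receives the attacked observations and the parameters $m,n,r,\mu,p,\gamma,b$. Polynomial time means polynomial in $m,n,b$ and the input length.

The algorithm *succeeds* if it outputs the column space of $L_0$. Under Assumption 2 below, this completes every authentic column that has at least $r$ observed entries.

### 2.1 Assumptions

**Assumption 1 (Incoherence).** If $L_0=U_0\Sigma_0V_0^\top$ is the compact SVD, the rows of $U_0$ and $V_0$ have squared norms at most $\mu r/m$ and $\mu r/n$, respectively. These squared norms are called leverage scores.

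**Assumption 2 (General position).** Every $r\times r$ minor of $L_0$ is non-zero.

**Assumption 3 (Sampling).** Each entry of $L_0$ is observed independently with probability $p$.

### 2.2 Corrupted Columns

We consider two adversaries. Both know $L_0$, and both choose the observed locations and values of their columns arbitrarily.

- **Injection.** Without seeing the sample, the adversary inserts at most $\gamma n$ new columns at arbitrary positions. This is the model of [1] with uniform sampling.
- **Takeover.** After seeing the sample, the adversary replaces at most $\gamma n$ existing columns.

The letters $c,C$, with or without subscripts, denote universal constants, except for the seeds in Section 6 and Appendix C. *With high probability* (w.h.p.) means with probability $1-O((m+n)^{-5})$.

## 3 Main Results: Algorithms, Guarantees and Limits

Our algorithm first completes the rows on which the attack is light. It then recovers every row by a filtered regression. Let $\lambda$ be a rational number within a factor two of $C_1\mu r\log(m+n)/(p\sqrt{mn})$, for a large constant $C_1$. Let $\theta=1/(400\lambda^2p^2mn)$.

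> **Algorithm 1**
>
> **Trim.** Delete the columns with more than $2pm$ observed entries. Independently send each observed entry to both $\Omega_1$ and $\Omega_2$ with probability $p/4$, to $\Omega_1$ only with probability $1/2-p/4$, and to $\Omega_2$ only with probability $1/2-p/4$. Set aside the rows with more than $(1+\theta)pn/2$ entries in $\Omega_1$.
>
> **Complete.** On the remaining rows of the data matrix $M$, minimize
> $$\|L\|_*+\lambda\|\mathcal P_{\Omega_2}(M-L)\|_1,$$
> where $\mathcal P_{\Omega_2}$ keeps the entries in $\Omega_2$ and $\|\cdot\|_1$ is entrywise. Round the solution to integers. Let $v_j\in\mathbb Z^r$ consist of the first $r$ entries of its $j$-th column.
>
> **Filter.** For each row $i$, including those set aside, regress its observed entries on the $v_j$ by the procedure of Section 4.3. This gives $u_i\in\mathbb Q^r$.
>
> **Output** the column space of the matrix with rows $u_i$.

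### 3.1 Sufficient Conditions for Recovery

**Theorem 1.** *Suppose Assumptions 1–3 hold and*
$$p\ge c_1\frac{\mu^4r^6\log^5(m+n)}{\min(m,n)},\qquad \gamma\le c_2\min\left\{\frac p{\sqrt r},\ \frac1{(\mu r)^3\log^2(m+n)}\right\}.\tag{1}$$
*Then, against injection, Algorithm 1 succeeds in polynomial time w.h.p.*

For comparison we record two baselines, proved in Appendix A.

**Proposition 1.** *Under Assumptions 1–3, the following hold against either adversary with probability at least $0.9$.*

*(a) A polynomial-time algorithm succeeds if $p\ge C\mu r\log^2(m+n)/\min(m,n)$ and $\gamma\le cp/(\mu r\log^2(m+n))$.*

*(b) Exhaustive search succeeds if $p\ge Cr^2\log(m+n)/\min(m,n)$ and $\gamma\le p/10$.*

### 3.2 Computational Limits for Recovery

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Let $m\ge r+1$, $n\ge r\log^2r$ and a rational $p\in(0,1]$ be functions of $r$ computable in time $r^{O(1)}$, with $m,n\le r^{O(1)}$. Suppose a randomized polynomial-time algorithm succeeds with probability at least $1/2$ on all instances that satisfy Assumptions 1–3 with $\mu=2$, either*

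*(a) against takeover with $\gamma=p/r^{1-\epsilon}$, or*

*(b) against injection with $\gamma=1/r^{1-\epsilon}$.*

*Then $\mathrm{NP}=\mathrm{RP}$. Part (a) holds even if the adversary only changes observed values in a single row.*

The main ingredient is the next theorem. The *weight* of a vector is its number of non-zero entries.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is a deterministic polynomial-time map from 3-CNF formulas $\varphi$ to matrices $A$ with $N$ columns and entries in $\{0,\pm1\}$, together with an integer $1\le t\le N^\epsilon$, such that the following hold over every field.*

*(a) If $\varphi$ is unsatisfiable, every non-zero vector in $\ker A$ has weight greater than $N^{1-\epsilon}$.*

*(b) If $\varphi$ has exactly one satisfying assignment, $\ker A$ contains a vector $x^*\in\{0,1\}^N$ of weight $t$. Every vector in $\ker A$ of weight at most $N^{1-\epsilon}$ is a multiple of $x^*$.*

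#### 3.2.1 Consequences

Taking $p=1$ and $m=r+1$ in Theorem 2(b) gives the following.

**Corollary 1 (Full Observation).** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm recovers a hyperplane from incoherent inliers in general position when outliers make up a fraction $r^{-1+\epsilon}$ of the data.*

Thus the fraction of order $1/r$ tolerated by Outlier Pursuit [2] has the best exponent achievable in polynomial time, even in general position.

Taking $m=n=r^{11}$ and $p=r^{-4}$ in Theorems 1 and 2(a) separates the two adversaries.

**Corollary 2 (Separation).** *For these dimensions, $\mu=2$ and large $r$, polynomial time suffices against $c\,pn/\sqrt r$ injected columns. Unless $\mathrm{NP}=\mathrm{RP}$, it does not suffice against $pn/r^{1-\epsilon}$ hijacked columns.*

**Remark.** Theorem 3 also makes it NP-hard, under randomized reductions, to correct $N^\epsilon$ errors in a linear code of length $N$ and distance $N^{1-\epsilon}$. Guess a coordinate $e$ with $x^*_e=1$, and decode any kernel vector with $x_e=1$ in the code $\{x\in\ker A:x_e=0\}$. Likewise, the lattice $\ker A\cap\mathbb Z^N$ shows that finding an $N^{1/2-\epsilon}$-unique shortest vector is hard.

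### 3.3 Computation-Robustness-Rank Tradeoffs

The table lists values of $\gamma$ for $\mu=2$ and dimensions that are sufficiently large polynomials in $r$. Constants and logarithms are omitted.

| Attack | Polynomial time | NP-hard | Exhaustive search |
|---|---|---|---|
| Takeover | $p/r$ | $p/r^{1-\epsilon}$ | $p$ |
| Injection, $p=1$ | $1/r$ | $1/r^{1-\epsilon}$ | $1$ |
| Injection, $p\le r^{-3}$ | $p/\sqrt r$ | open below $p$ | $p$ |

These results concern exact data. General position allows matrices arbitrarily close, after scaling, to the block example of [1]. We therefore make no claim of stability under noise.

### 3.4 Connections to Prior Work and Innovation

Hardt and Moitra [4] proved hardness of a gap version of robust subspace recovery under the Small Set Expansion hypothesis. That result concerns a small fraction of inliers and has no general position promise. We borrow their device of placing random coefficients on a combinatorial support. The hardness results for matrix completion in [5] use worst-case observation patterns.

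Hardness of sparse solutions goes back to Arora, Babai, Stern and Sweedyk [6]. Bhattiprolu, Guruswami, Lee and Ren [7] proved that the sparsest vector in a real subspace is NP-hard to approximate within any constant, under randomized reductions. Polynomial factors for lattice and coding problems appeared in 2026; see [8, 9]. Kudria and Luo [10] proved hardness of unique shortest vectors and bounded distance decoding with constant gaps. We do not claim novelty for an approximation gap alone. Theorem 2 needs uniqueness, characteristic zero and the exponent $1-\epsilon$ simultaneously, and this is what Theorem 3 provides.

Its proof uses signed tables with consistent marginals and recursive composition, in the tradition of [6, 11]. Cancellation is controlled by the lossless expanders of Kalev and Ta-Shma [12]. The new steps are the folding argument of Section 6.2 and the gluing argument of Section 6.4.

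In Theorem 1, column trimming and the oracle analysis follow [1, 2], and the certificate uses Gross's golfing scheme [13]. Least absolute deviations after a Forster-type rescaling was used by Diakonikolas, Park and Tzamos [14] for Massart noise. Spectral filtering comes from [15], and filtering against a reference sample appears in [16]. We combine these tools so that the unobserved entries supply the reference sample.

## 4 Proof of Theorem 1

We show that trimming removes few rows, that the convex program is exact on the authentic columns, and that the filter then recovers every row. Write $\nu=\mu r$ and $\ell=\log(m+n)$. Subscripts $h$ and $f$ denote the authentic and injected parts of an object.

### 4.1 Trimming

W.h.p. no authentic column is deleted, so we may analyze the variant that deletes only injected columns. On the authentic columns, $\Omega_1$ and $\Omega_2$ are independent Bernoulli samples of rate $p/2$.

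Let $f_i\le pn$ be the number of injected entries left in row $i$. The number of entries of this row in $\Omega_1$ has mean $(pn+f_i)/2$. By (1), $\theta^2pn\ge C\ell$, so w.h.p. every count is within $\theta pn/4$ of its mean. Hence the rows that are kept have $f_i\le2\theta pn$, and the rows set aside have $f_i\ge\theta pn/2$.

Since $\sum_if_i\le2\gamma pmn$, at most $4\gamma m/\theta\le m/(2\nu)$ rows are set aside. Their total leverage is at most $1/2$. The remaining rows of $L_0$ therefore form a matrix $UA_0$ with the same row space as $L_0$. Here $U$ has $r$ orthonormal columns and rows of squared norm at most $2\nu/m$.

Condition on everything except the authentic part $\tilde\Omega$ of $\Omega_2$. Let $T=\{UX^\top+YV_0^\top\}$ be the tangent space, and let $\mathcal P_T$ be the projection onto it. The following standard lemma is derived in Appendix B.

**Lemma 1.** *W.h.p. $\|X\|_F\le2p^{-1/2}\|\mathcal P_{\tilde\Omega}X\|_F$ for all $X\in T$. For a fixed $Z\in T$, w.h.p. there is a matrix $Q$ supported on $\tilde\Omega$ with*
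$$\mathcal P_TQ=Z,\qquad \|Q\|_\infty\le \frac{C\ell}p\|Z\|_\infty,\qquad \|Q-Z\|\le C\ell\sqrt{\frac{\max(m,n)}p}\,\|Z\|_\infty .$$

### 4.2 Primal and Dual Construction

Let $\bar L$ minimize the objective among matrices of the form $U[A_0,B]$. The matrix $[A_0,B]$ has full row rank, so its nuclear norm is differentiable. The gradient at the optimum is its polar factor $\bar V^\top=[\bar V_h^\top,\bar V_f^\top]$.

Optimality gives $\bar V_f^\top=U^\top H$. Here $H$ is supported on the injected entries in $\Omega_2$ and is a subgradient of $\lambda\|\cdot\|_1$ at their residuals. In particular $\|H\|_\infty\le\lambda$. By trimming, the absolute row sums of $HH^\top$ are at most
$$\kappa:=\lambda^2(2\theta pn)(2pm)=1/100 .$$
Thus $\|H\|^2\le\kappa$ and $\bar V_h^\top\bar V_h\succeq(1-\kappa)I$. Also $\bar V_h$ has the same range as $V_0$ and norm at most one, so its rows have norm at most $\sqrt{\nu/n}$. Define
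$$G=(I-UU^\top)HH^\top U(\bar V_h^\top\bar V_h)^{-1},\qquad Z=(U-G)\bar V_h^\top\in T.$$
We have $\|G\|\le2\kappa$, and the row sum bound shows that the rows of $G$ have norm at most $4\kappa\sqrt{2\nu/m}$. Therefore $\|Z\|_\infty\le2\nu/\sqrt{mn}$.

The matrix $Z$ does not depend on $\tilde\Omega$. Lemma 1 and (1) give $Q$ with $\|Q\|_\infty\le\lambda/2$ and $\|Q-Z\|\le1/4$. Put
$$W=[Q,H]-U\bar V^\top=[\,Q-Z-G\bar V_h^\top,\ (I-UU^\top)H\,].$$
Since $Q-Z\perp T$, we have $U^\top W=0$ and $W\bar V=0$. Moreover $\|W\|\le1/4+2\kappa+\sqrt\kappa\le1/2$.

For a perturbation $\Delta$ of $\bar L$, let $\Delta^\perp=(I-UU^\top)\Delta(I-\bar V\bar V^\top)$. The nuclear norm increases by at least $\langle[Q,H],\Delta\rangle+\frac12\|\Delta^\perp\|_*$. The penalty increases by at least $\lambda\|\mathcal P_{\tilde\Omega}\Delta_h\|_1-\langle H,\Delta_f\rangle$. So the objective increases by at least
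$$\tfrac12\|\Delta^\perp\|_*+\tfrac\lambda2\|\mathcal P_{\tilde\Omega}\Delta_h\|_1 .$$
The authentic block of $\Delta-\Delta^\perp$ lies in $T$. By the first part of Lemma 1, $\|\Delta_h\|_F$ is at most $(m+n)^{O(1)}$ times this increase. Solving the program to inverse polynomial additive accuracy and rounding therefore recovers $UA_0$ exactly.

By Assumption 2, any $r$ of the authentic vectors $v_j$ are independent. Each row of $L_0$ equals $(\langle u,v_j\rangle)_j$ for a unique $u$.

### 4.3 Filtering

Fix a row, with observed values $y_j$ and coefficient vector $u$. Put
$$\eta=\frac1{50\lceil\sqrt r\rceil},\qquad\xi=\frac\eta r .$$
By (1), $\gamma\le p\eta$ and $\gamma\le\xi/2$. Define two measures on $\mathbb R^r$:
$$P(R)=\frac{\#\{j:v_j\in R\}}n,\qquad \Lambda(R)=\frac{\#\{j\text{ observed in this row}:v_j\in R\}}{pn}.$$
Then $\Lambda=\Lambda_h+\Lambda_f$, and $\Lambda_f$ has total mass at most $\eta$.

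Call a set *simple* if it is defined by at most $r+2$ strict or weak homogeneous quadratic inequalities. By Sauer's lemma, simple sets cut out $\exp(O(r^3\ell))$ subsets of the authentic columns. This family of subsets does not depend on which $r$ rows define the $v_j$, since different choices are related by invertible linear maps. By (1), $\xi^2pn\ge Cr^3\ell$. Bernstein's inequality and a union bound show that w.h.p., for all rows,
$$|\Lambda_h(R)-P(R)|\le\xi/2+\gamma\le\xi\quad\text{for every simple }R.\tag{2}$$

For a positive definite matrix $\Sigma$ and $w\neq0$, define
$$\phi_w(v)=\frac{\langle w,v\rangle^2}{(w^\top\Sigma w)(v^\top\Sigma^{-1}v)}\in[0,1].$$

**Lemma 2.** *If $0\notin S$ and $P(S)\ge1/2$, one can compute in polynomial time a rational $\Sigma$ such that $\int_S\phi_w\,dP\ge1/(4r)$ for all $w\ne0$.*

The proof is in Appendix B. Starting from $S=\mathbb R^r\setminus\{0\}$, the filter proceeds as follows.

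1. Compute $\Sigma$ by Lemma 2.
2. Look for $w$ with $\int_S\phi_w\,d\Lambda>(1+16\eta)\int_S\phi_w\,dP$. If there is one, choose the level set $R=S\cap\{\phi_w\ge\tau\}$ that maximizes $\Lambda(R)-(1+4\eta)P(R)$. Remove $R$ from $S$ and return to step 1.
3. Otherwise, minimize $\sum_j\omega_j|y_j-\langle u',v_j\rangle|$ over $u'$. The sum is over the observed $j$ with $v_j\in S$, and $\omega_j$ is rational with $1\le\omega_j(v_j^\top\Sigma^{-1}v_j)^{1/2}\le2$.

Step 2 tests whether a rational matrix is semidefinite, and step 3 is a linear program. Each step takes polynomial time.

**The filter removes little.** Suppose inductively that $P(S)\ge1/2$ and that at most $r/2$ sets have been removed. Then $S$ and its level sets are simple. Write $\sigma^2=\int_S\phi_w\,dP\ge1/(4r)$, so that $\xi\le4\eta\sigma^2$.

If step 2 finds $w$, the integral of $\Lambda(R)-(1+4\eta)P(R)$ over $\tau\in[0,1]$ exceeds $12\eta\sigma^2\ge3\xi$. By (2), the chosen set satisfies
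$$\Lambda_f(R)>4\eta P(R)+2\xi .$$
The removed sets are disjoint and $\Lambda_f$ has mass at most $\eta$. So there are fewer than $r/2$ of them, and their total $P$-mass is less than $1/4$. This closes the induction.

**The regression is exact.** At step 3, integrating (2) over level sets gives, for every $w\ne0$,
$$\int_S\phi_w\,d\Lambda_f\le16\eta\sigma^2+\xi\le20\eta\sigma^2,\qquad\int_S\sqrt{\phi_w}\,d\Lambda_h\ge\int_S\phi_w\,d\Lambda_h\ge\sigma^2-\xi\ge\frac{\sigma^2}2.$$
By Cauchy–Schwarz, $\int_S\sqrt{\phi_w}\,d\Lambda_f\le5\eta\sigma$. Moving from $u$ to $u+w$ therefore increases the objective by at least
$$pn\sqrt{w^\top\Sigma w}\,\left(\sigma^2/2-10\eta\sigma\right).$$
This is positive because $\sigma\ge1/(2\sqrt r)>20\eta$. Hence $u$ is the unique minimizer, which proves Theorem 1. ∎

## 5 Proof of Theorem 2

By Valiant and Vazirani [17], $\mathrm{NP}=\mathrm{RP}$ follows from a randomized polynomial-time procedure that rejects all unsatisfiable 3-CNF formulas and accepts uniquely satisfiable ones with constant probability. We build one from the completion algorithm. We may assume that the formula, and hence $N$ below, is large.

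### 5.1 The Construction

Apply Theorem 3 with parameter $\delta=\epsilon/4$, and work over $\mathbb Q$. Find $x^0\in\ker A$ with coordinate sum $t$, and reject if there is none. Let $\mathcal W$ be the space of kernel vectors with coordinate sum zero.

Put $r=20N$ and $N'=r+2N$. Take the direct sum of $\mathcal W$ with a rational Reed–Solomon code of length $r+N$ and dimension $r-\dim\mathcal W$. Let the columns of $X\in\mathbb Z^{N'\times r}$ be a basis of this sum. Every non-zero vector in the range of $X$ has weight greater than $K:=N^{1-\delta}$.

Pad $x^0$ and $x^*$ with zeros. In the satisfiable case $x^0=x^*+Xu$ for a unique $u\in\mathbb Q^r$. Cramer's rule gives a computable bound on $\|u\|_\infty$ with polynomially many bits.

Let $d=\lceil N^{2\delta}\rceil$ and $H=(m+2n)^{2r}$. Draw independent vectors $g_1,\dots,g_{2n}\in\mathbb Z^{N'}$. Each has a uniformly random support $T_j$ of size $d$, and independent entries uniform on $\pm\{10H,\dots,11H\}$ there. Set $v_j=X^\top g_j$.

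Draw $F_1,\dots,F_m$ uniformly from $[H]^r$. Let $H'$ be $(mr)^{10}$ times an integer upper bound on $H+\|u\|_\infty$, and define
$$a_i=F_i+H'e_{1+(i\bmod r)}\quad(i<m),\qquad a_m=F_m+u .$$
The *true* $j$-th column is $(\langle a_i,v_j\rangle)_{i\le m}$. The reduction can compute all of its entries except the last. In place of the last it writes
$$\langle F_m,v_j\rangle+\langle g_j,x^0\rangle=\langle a_m,v_j\rangle+\langle g_j,x^*\rangle .$$
All entries are multiplied by a common denominator of $x^0$, which makes them integers. Call $j$ *bad* if $T_j$ meets the support of $x^*$. Only bad columns can be written incorrectly, and
$$\mathbb P(j\text{ is bad})\le dt/N'=o(r^{\epsilon-1}).\tag{3}$$

### 5.2 Verification of the Assumptions

**General position.** A proper subspace of $\mathbb Q^r$ contains at most $N'-K$ rows of $X$. At most $(N')^k$ subspaces of dimension $k$ are spanned by rows of $X$. Consider the event that, for some $k<r$, one of these contains all rows indexed by $k+1$ of the sets $T_j$. Its probability is at most
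$$\sum_{k<r}\left(2nN'e^{-dK/N'}\right)^{k+1}=o(1).$$
Outside this event, any $k\le r$ of the sets $T_j$ together index rows of rank at least $k$.

Rado's theorem [18] states that this rank condition guarantees linearly independent representatives, one from each set. So the determinant of any $r$ of the $v_j$ is a non-zero polynomial of degree $r$ in the non-zero entries of the $g_j$. The determinant of any $r$ of the $a_i$ is likewise a non-zero polynomial in the entries of the $F_i$. By the Schwartz–Zippel lemma and a union bound, all these determinants are non-zero with probability $1-o(1)$. Assumption 2 follows.

**Incoherence of the columns.** The row space of the first $n$ true columns is contained in that of $G=[g_1,\dots,g_n]$. So the leverage score of column $j$ is at most $g_j^\top(GG^\top)^{-1}g_j$. We have
$$\mathbb E\,g_jg_j^\top\succeq(100H^2d/N')I,\qquad\|g_j\|^2\le121H^2d .$$
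We use the matrix Chernoff bound [19]. It states that a sum of independent positive semidefinite $N'\times N'$ matrices, each of norm at most $R$, whose mean is at least $sI$, is at least $0.9sI$ except with probability $N'e^{-s/(200R)}$. Since $n\ge r\log^2r$, with probability $1-o(1)$ all these scores are at most $1.21N'/(0.9n)\le2r/n$.

The same argument applies to the first $n$ columns that are not bad, using only the coordinates outside the support of $x^*$.

**Incoherence of the rows.** If $m\le2r$, the bound $2r/m$ is trivial. Otherwise, the matrix with rows $e_{1+(i\bmod r)}$ for $i<m$ and a zero last row has leverage scores at most $1/\lfloor(m-1)/r\rfloor\le1.5r/m$. The rows $a_i/H'$ differ from these by at most $(mr)^{-10}$ per entry, so their scores are at most $2r/m$.

### 5.3 The Two Adversaries

For part (a), sample the first $n$ written columns at rate $p$ and run the algorithm. Let $L_0$ consist of the corresponding true columns. It is independent of the sample. The input differs from a sample of $L_0$ only in the observed last entries of bad columns. By (3) and Markov's inequality, there are at most $pnr^{\epsilon-1}$ such entries with probability $1-o(1)$. In that event the input is a valid takeover instance.

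For part (b), with probability $1-o(1)$ at most $nr^{\epsilon-1}$ of the $2n$ columns are bad. Sample the written columns at rate $p$, and run the algorithm with a polynomial time limit on every prefix. Some prefix has exactly $n$ columns that are not bad. These form $L_0$, and the bad columns are injected independently of its sample.

In both cases we obtain the column space of $L_0$ with probability at least $1/2-o(1)$. The vectors $a_1,\dots,a_{m-1}$ are known and span $\mathbb Q^r$, so this space determines $a_m$ and hence $u$.

Accept if some run gives a vector $u$ for which $x^0-Xu$ has weight at most $N^\delta$. The first $N$ coordinates of $x^0-Xu$ always form a kernel vector with sum $t\neq0$. By Theorem 3(a), an unsatisfiable formula is never accepted. ∎

## 6 Proof of Theorem 3

We encode an assignment by indicator tables of many linear images of it. The difficulty is that a kernel vector may have entries that cancel in marginals. Section 6.2 overcomes this using polynomially many tables of quasi-polynomial size. Sections 6.3 and 6.4 then shrink the tables until their size is close to the sparsity that they exclude. Notation in this section is local.

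### 6.1 Notation and Preliminaries

Fix $\delta\le\epsilon/7$ with $1/\delta$ an integer. Let $k$ bound the numbers of variables and clauses, and assume $k$ is large. Put $B=\lceil\log_2k\rceil$, and let $D\le B$ be least with $B^D\ge k$. Choose a prime $q\in[B^{11/\delta},2B^{11/\delta}]$ and write $\mathbb F=\mathbb F_q$.

Index the variables by $[B]^D$, and add unit clauses that force unused variables to zero. Assignments are vectors $z\in\mathbb F^{[B]^D}$. A clause is *satisfied* if its variables lie in $\{0,1\}$ and make it true. We assume that at most one assignment satisfies all clauses.

We use the following terms.

- A *view* is a linear map on the space of assignments. Its *width* is its rank, and its *cells* are its non-empty fibers. Views with the same kernel are identified. A view with a larger kernel is a *coarsening*.
- A *table* $x$ assigns to each cell of a view an element of an arbitrary field $\mathbb K$. Its *atoms* are the cells with non-zero value, and $|x|$ is their number.
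- The *marginal* of a table on a coarsening is obtained by summing over cells. Tables on views with kernels $V,V'$ are *consistent* if their marginals agree on the view with kernel $V+V'$.
- The *honest* table is the indicator of the cell that contains the satisfying assignment.

A marginal has no more atoms than its table. In the other direction, suppose a set $S$ of cells meets $|S|-e$ cells of a coarsening. Then all but at most $2e$ members of $S$ are *alone* in their coarse cell. An atom that is alone among the atoms gives an atom of the marginal.

The next lemma is a variant of the theorem of Kalev and Ta-Shma [12]. A proof is in Appendix C. A *seed* is an element $c\in\mathbb F$, and random seeds are uniform.

**Lemma 3.** *Let $w,s\ge1$ and $h\ge2$ be integers. Let $S\subseteq\mathbb F[T]$ consist of polynomials of degree less than $w$, with $q|S|<h^s$. Then*
$$\mathbb E_c\,\bigl|S\bmod(T-c)^s\bigr|\ge(1-wsh/q)|S| .$$

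### 6.2 A System with Wide Views

Put $s_0=B^2$. For a seed $c$, define $\alpha(c)\in\mathbb F[T]^B$ by
$$\alpha_i(c)=\prod_{i'\in[B],\ i'\ne i}(T-c-i')^{s_0}.$$
A *probe* is a tuple $a=(a_1,\dots,a_D)$ in which each $a_j$ is a standard basis vector or some $\alpha(c)$. It defines the view
$$z\mapsto z(a)=\sum_{i\in[B]^D}z_i\prod_{j=1}^Da_j(i_j),$$
whose values are polynomials of degree less than $B^4$.

The *line* through $a$ in direction $j$ consists of the $B$ probes $a[j\to e_i]$ obtained by replacing $a_j$ with a basis vector. Their values determine that of $a$:
$$z(a)=\sum_{i=1}^Ba_j(i)\,z(a[j\to e_i]).\tag{4}$$

The *base views* are all quadruples of lines. There are $k^{O(1/\delta)}$ of them, each of width at most $w_0:=4B^5$.

A *base solution* is a family of pairwise consistent tables, one on each base view, with the following property. If a view determines the variables of a clause, its table vanishes on the cells where that clause is not satisfied. By consistency, a base solution defines a table $x_\pi$ on every coarsening $\pi$ of a base view.

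To *fold* a tuple of lines with seed $c$ is to replace each line by the probe that has $\alpha(c)$ in the line's direction. By (4), folding is a coarsening.

**Lemma 4.** *Consider a view made of at most four lines and possibly one further probe. Let $S$ be a set of fewer than $2^{s_0}/q$ of its cells. Fold the lines with a random seed, keeping the further probe. In expectation, at least $(1-16B^7/q)|S|$ members of $S$ are alone.*

*Proof.* A line with values $f_1,\dots,f_B$ folds to $\sum_i\alpha_i(c)f_i$. This sum determines each $f_i$ modulo $(T-c-i)^{s_0}$.

Fix one of the at most $4B$ components $f_i$. List its distinct values on $S$ in order of non-increasing multiplicity. Call a value *lost* if it is congruent to an earlier one modulo $(T-c-i)^{s_0}$. By Lemma 3 with $h=2$, the expected fraction of lost values in each initial segment of the list is at most $2B^6/q$. Summation by parts gives the same bound when values are weighted by their multiplicities.

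Discard the cells that have a lost value in any component. In expectation at most $8B^7|S|/q$ are discarded, and the remaining cells have distinct images. The claim follows. ∎

**Lemma 5.** *A base solution whose tables all have fewer than $2^{s_0}/q$ atoms is zero or a multiple of the honest solution.*

*Proof.* Start with four lines and fold them with a random seed. Then, for $j=1,\dots,D$, replace each probe by its line in direction $j$ and fold with a fresh seed $c_j$. Whatever the starting lines, all four probes end at
$$a^{\mathbf c}=(\alpha(c_1),\dots,\alpha(c_D)).$$
Passing from probes to lines cannot decrease the number of atoms. Since $(1-16B^7/q)^{D+1}\ge0.9$, Lemma 4 gives $\mathbb E|x_{a^{\mathbf c}}|\ge0.9|x_\pi|$ for every base view $\pi$.

Let $a$ be a probe whose table has the largest number $M$ of atoms. Then
$$|x_\pi|\le M/0.9\quad\text{for every base view and every coarsening of one.}\tag{5}$$

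Say that an atom $\tau$ of $x_a$ *splits* if, for some three lines, the table $x_{a,\ell_1,\ell_2,\ell_3}$ has at least two atoms inside $\tau$. Apply the same process to these three lines, keeping $a$ fixed and counting only atoms inside $\tau$. This shows that if $\tau$ splits, then $x_{a,a^{\mathbf c}}$ has at least $1.8$ atoms inside $\tau$ in expectation.

Suppose $\tau$ does not split. Since its value is non-zero, each table $x_{a,\ell_1,\ell_2,\ell_3}$ has exactly one atom inside $\tau$. So does $x_{a,b}$ for each probe $b$. Let $y(b)$ be the value of $b$ on that atom. By consistency, all these atoms assign the value $y(b)$ to $b$ whenever they determine it.

It follows that $y$ obeys (4) on every line. Let $z$ be given by the values of $y$ on the probes made of basis vectors. Induction on the number of non-basis coordinates gives $y(b)=z(b)$ for all $b$. Taking $b=a$ gives $z\in\tau$.

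For any clause, take three lines through its variables. The corresponding atom inside $\tau$ contains an atom of a base table, so $z$ satisfies the clause. Thus an atom that does not split contains the unique satisfying assignment, and there is at most one such atom.

If $M\ge1$, combining these facts with (5) gives
$$M/0.9\ge\mathbb E|x_{a,a^{\mathbf c}}|\ge1.8(M-1)+1,$$
which forces $M=1$. By (5), every table then has exactly one atom, and these atoms carry the same value. The atom of $x_a$ does not split, so they all contain $z$. If $M=0$, every table vanishes by (5). ∎

### 6.3 Narrow Constraints

Let $w_*$ be an integer, chosen in Section 6.5, with $\delta w_*\ge5$ and $q^{w_*}<2^{s_0}/q$. Put
$$\bar K=q^{(1-5\delta)w_*},\qquad s_1=\lfloor(1-2\delta)w_*\rfloor,\qquad\zeta=1/50 .$$
Call a view *narrow* if its width is at most $(1-\delta)w_*$.

Apply Lemma 3 with $h=\lceil q^{1-\delta}\rceil$. For polynomials of degree less than $w\le w_0$, it gives
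$$|S|\le q^{(1-\delta)s-2}\quad\Longrightarrow\quad\mathbb E_c\bigl|S\bmod(T-c)^s\bigr|\ge(1-\zeta)|S| .\tag{6}$$
Indeed, the loss is at most $2w_0^2q^{-\delta}\le32/B$ when $s\le w$, and there is no loss when $s>w$.

Given a view of width $w\le w_0$, identify its image with the polynomials of degree less than $w$. Reduction modulo $(T-c)^{s_1}$ gives $q$ narrow coarsenings, which we call its *sketches*. We have $\bar K\le q^{(1-\delta)s_1-2}$. So by (6), a non-zero table with at most $\bar K$ atoms has an atom that is alone in some sketch. Its marginal on that sketch is non-zero.

A *system* consists of nodes and constraints. Each node carries a view and an unknown table on it. There are two kinds of constraint.

- A *link* requires two nodes to have equal marginals on a common narrow coarsening.
- A *ban* requires the marginal of one node on a narrow coarsening to vanish on specified cells.

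The *size* of a system is its number of nodes and constraints. It is *$K$-sound* if every solution with at most $K$ atoms per table is zero or a multiple of the honest solution.

The initial system has the base views as nodes. Link each pair on all sketches of their finest common coarsening. For each node and each clause whose variables it determines, adjoin these variables to each sketch of the node. This gives a narrow view, on which we ban the cells that do not satisfy the clause.

Suppose a solution has at most $\bar K/3$ atoms per table. Apply the property of sketches to the difference of two marginals, and to the part of a table that fails a clause. Both must vanish, so we have a base solution. By Lemma 5, the initial system is $\bar K/3$-sound.

### 6.4 Reducing the Width

Consider a node of width $w>w_*$. Identify the image $Y$ of its view with the polynomials of degree less than $w$. Put $l=\lfloor\delta w\rfloor$, and let $V_c\subseteq Y$ be the $l$-dimensional space of multiples of $(T-c)^{w-l}$.

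Let $V\subseteq Y$ have dimension at most $2l$, and let $S$ be a set of at most $\bar K$ cosets of $V$. Then
$$\mathbb E_c\,\#\{\text{cosets of }V+V_c\text{ met by }S\}\ge(1-\zeta)|S|,\qquad\mathbb P_c(V\cap V_c\ne0)\le2\zeta .\tag{7}$$
To see this, note that $\bar Kq^{2l}\le q^{(1-\delta)(w-l)-2}$, so (6) applies to the union of the cosets in $S$. A coset of $V+V_c$ contains at most $|V|$ cosets of $V_c$, which gives the first bound. It contains at most $|V|/2$ when $V\cap V_c\ne0$, which gives the second on taking $S=\{V\}$.

**Lemma 6 (Gluing).** *Let $K\le\bar K/3$. Suppose the tables $x_c$ on $Y/V_c$, for $c\in\mathbb F$, are pairwise consistent and have at most $K$ atoms each. Then they are the marginals of one table on $Y$ with at most $2K$ atoms.*

*Proof.* Let $\Phi=\mathbb E_c|x_c|$. We claim that if $\Phi>0$ and all tables have at most $\bar K$ atoms, then there are $f\in Y$ and $\beta\ne0$ with $x_c(f+V_c)=\beta$ for at least three quarters of the seeds.

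The claim suffices. Subtracting the marginals of the point mass $\beta$ at $f$ preserves consistency and decreases $\Phi$ by at least $1/2$. After at most $2K$ such steps all tables vanish. No table has more than $3K$ atoms along the way.

To prove the claim, draw independent seeds $a,b,c$. Apply (7) twice. The expected number of atoms of $x_a$ that are not alone in their coset of $V_a+V_b+V_c$ is at most $4\zeta\Phi$. The same holds for $x_b$ and $x_c$.

Call an atom of $x_a$ *good* if the sum $V_a+V_b+V_c$ is direct and the atom's coset contains exactly one atom of each of the three tables. If an atom of $x_a$ is alone, its coset has non-zero total value and so contains atoms of both other tables. At most $2\zeta\Phi$ cosets, in expectation, contain two or more atoms of $x_b$, and likewise for $x_c$. For each $a$, the sum fails to be direct with probability at most $4\zeta$. Hence the expected number of atoms of $x_a$ that are not good is at most
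$$(4+2+2+4)\zeta\Phi\le\Phi/4 .$$

We can therefore fix $a$, $b$ and an atom $Z_a$ of $x_a$ that is good for at least three quarters of the seeds $c$. For such a seed, let $Z_b,Z_c$ be the other two atoms in its coset. By consistency, the three atoms carry the same value $\beta$ and intersect pairwise.

In coordinates $V_a\oplus V_b\oplus V_c$, each of these atoms fixes two of the three coordinates. Pairwise intersection thus forces a common point $f$, which is the only point of $Z_a\cap Z_b$. Finally, $Z_b$ is the only atom of $x_b$ in $Z_a+V_b$, so $f$ does not depend on $c$. ∎

One *round* replaces every node of width greater than $w_*$ by the following children.

- There is a *standard* child $Y/V_c$ for each seed $c$.
- There is an *extra* child $Y/V'$ for each constraint at the node. Here $V'$ is an $l$-dimensional subspace of the kernel in $Y$ of that constraint's narrow view. This kernel has dimension at least $w-(1-\delta)w_*\ge l$. The extra child takes the node's place in the constraint.

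Link every child to every other standard child of the same node, on all sketches of their finest common coarsening. A round multiplies the size by at most $2q^3$. It multiplies each width above $w_*$ by at most $1-\delta/2$. Honest tables satisfy all the new constraints.

**Soundness is preserved up to a factor two.** Suppose the old system is $2K$-sound, with $K\le\bar K/3$. Take a solution of the new system with at most $K$ atoms per table. The links make each child consistent with its standard siblings. By Lemma 6, the standard children are marginals of a table $x$ on $Y$ with at most $2K$ atoms.

For an extra child $Y/V'$, subtract the marginal of $x$ from its table. The difference has at most $3K$ atoms and has zero marginal modulo every $V'+V_c$. If it were non-zero, (7) would give an atom that is alone for some $c$. So it vanishes.

All children are therefore marginals of the glued tables, and the glued tables solve the old system. Hence the new system is $K$-sound.

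### 6.5 Choice of Parameters

After $R=O(\delta^{-1}\log B)$ rounds, all widths are at most $w_*$. Since $(2q^3)^R=k^{o(1)}$, the final size is at most $k^{C_0}$. Here $C_0\geq 1$ depends only on $\delta$, and not on $w_*$.

Choose $w_*$ least with $q^{\delta w_*}\ge k^{C_0}$, and put $Q=q^{w_*}=k^{O(1)}$. For large $k$, both requirements on $w_*$ in Section 6.3 hold.

The final system has $t\le Q^\delta$ nodes, each with at most $Q$ cells. Its constraints are homogeneous linear equations in the table entries, with coefficients $0,\pm1$ that do not depend on $\mathbb K$. Add unknowns constrained to be zero until there are $N=\lfloor Q^{1+\delta}\rfloor$. Let $A$ be the coefficient matrix.

Intermediate views are stored as matrices over $\mathbb F$, and only the final tables are written out. So the construction takes polynomial time.

The honest solution has weight $t\le N^\epsilon$. The system is $K$-sound for
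$$K=\bar K/(3\cdot2^R)\ge Q^{1-6\delta}\ge N^{1-\epsilon}.$$
This proves both parts of Theorem 3. ∎

## 7 Conclusion

For matrices in general position, the limit $p/r$ found in [1] is no longer information-theoretic. It remains the computational limit against takeover, up to a factor $r^\epsilon$. Against injection it can be exceeded by nearly $\sqrt r$ when the sampling is sparse.

We have not determined the threshold for injection in that regime. Our results leave open the range between $p/\sqrt r$ and $p$. The sample requirement in Theorem 1 is also far above the information-theoretic minimum. Extending that theorem to noisy data would require a quantitative form of general position.

## Appendix A. Proof of Proposition 1

**Part (a).** Assign the columns independently and uniformly to $4\lfloor\gamma n\rfloor+1$ groups. Complete each group by nuclear norm minimization, and output the most frequent column space.

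Before the attack, each group has expected size at least $C\mu r\log^2(m+n)/p$. By the scalar and matrix Chernoff bounds, with probability close to one it has comparable size, rank $r$ and incoherence $O(\mu)$. Nuclear norm minimization completes an $m\times n'$ matrix with these properties from a sample of rate $C\mu r\log^2(m+n')/\min(m,n')$, except with probability $O((m+n')^{-5})$ [1, Corollary 3]. Its dual certificate permits rounding as in Section 4.2.

So each group fails with probability at most $0.01$. By Markov's inequality, with probability at least $0.9$ fewer than a quarter of the groups fail. The adversary touches fewer than a quarter, so a majority is correct.

**Part (b).** Output the column space of any matrix $L'$ of rank at most $r$ that fits the observations outside at most $\gamma n$ columns. It agrees with the sample of $L_0$ on a set $J$ of at least $n-2\gamma n$ authentic columns. It suffices to show that the set
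$$E=\{(i,j):j\in J,\ L'_{ij}\ne(L_0)_{ij}\}$$
is empty.

The set $E$ is the non-zero pattern of the $mn$ cubic polynomials $t_j(\langle a_i,b_j\rangle-(L_0)_{ij})$ in $k=r(m+n)+n$ variables. By [20], $mn$ cubics in $k$ variables have at most $\binom{3mn+k}k$ such patterns. A fixed pattern avoids the sample with probability at most $e^{-p|E|}$. So w.h.p. $|E|\le mn/(400r)$ for every possible $L'$ and $J$.

At most $m/10$ rows contain more than $n/(40r)$ elements of $E$. On $J$, the other rows of $L'-L_0$ are spanned by at most $2r$ of them, so they vanish outside $n/20$ columns. Thus $E$ is covered by a set $I_1$ of at most $m/10$ rows and a set $I_2\subseteq J$ of at most $n/20$ columns. Take this cover to be inclusion-minimal.

Outside the cover, $L'$ and $L_0$ agree on a block of rank $r$. For $i\in I_1$, row $i$ of $L'-L_0$ on $J\setminus I_2$ is a non-zero vector in the row space of this block. By Assumption 2 it has fewer than $r$ zeros, and hence fewer than $r$ sampled entries.

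W.h.p. every row has at least $0.9pn$ sampled entries. So each row in $I_1$ has at least $0.9pn-2\gamma n-r\ge pn/2$ of them in $I_2$. Similarly, each column in $I_2$ has at least $pm/2$ in $I_1$. Hence $I_1\times I_2$ contains at least
$$s=\tfrac p2\max(|I_1|n,|I_2|m)\ge5p|I_1||I_2|$$
sampled entries. For fixed sets this has probability at most $e^{-s/2}$. A union bound over the at most $m^{|I_1|}n^{|I_2|}$ choices of each size shows that w.h.p. both sets are empty. ∎

## Appendix B. Proof of Lemmas in Section 4

**Proof of Lemma 1.** Let $\Omega'$ be a Bernoulli sample of rate $p'\ge C\nu\ell/\min(m,n)$, and put $\mathcal R=\mathcal P_{\Omega'}/p'$. For fixed $Z\in T$, the following standard estimates hold except with probability $O((m+n)^{-10})$; see [1, Lemmas 4, 7 and 8]:
$$\|\mathcal P_T\mathcal R\mathcal P_T-\mathcal P_T\|\le\tfrac12,\qquad\|\mathcal P_T\mathcal RZ-Z\|_\infty\le\tfrac12\|Z\|_\infty,$$
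$$\|\mathcal RZ-Z\|\le C\sqrt{\ell\max(m,n)/p'}\,\|Z\|_\infty .$$
The first estimate with $\Omega'=\tilde\Omega$ gives the first claim.

For the second, write $\tilde\Omega$ as a union of $k_0=\lceil20\ell\rceil$ independent samples of rate $p'\ge p/(2k_0)$, with operators $\mathcal R_k$. Put $Z_0=Z$ and $Z_k=Z_{k-1}-\mathcal P_T\mathcal R_kZ_{k-1}$. Then $\|Z_k\|_\infty\le2^{-k}\|Z\|_\infty$. With $\mathcal R$ the operator of $\tilde\Omega$, define
$$Q=\sum_{k=1}^{k_0}\mathcal R_kZ_{k-1}+\mathcal R(\mathcal P_T\mathcal R\mathcal P_T)^{-1}Z_{k_0},$$
where the inverse is taken on $T$. Then $\mathcal P_TQ=Z$, and the last term has Frobenius norm at most $\|Z\|_\infty$. Both bounds follow by summing geometric series, using $Q-Z=\mathcal P_{T^\perp}Q$ and $\mathcal P_{T^\perp}Z_k=0$. ∎

**Proof of Lemma 2.** Let $n'\ge n/2$ be the number of vectors $v_j$ in $S$. Start with weights $\beta_j=1$ and put $\Sigma=\sum_j\beta_jv_jv_j^\top$. While some $j$ has $\beta_jv_j^\top\Sigma^{-1}v_j>2r/n'$, divide $\beta_j$ by four. At termination,
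$$\sum_j\phi_w(v_j)\ge\frac{n'}{2r}\sum_j\frac{\beta_j\langle w,v_j\rangle^2}{w^\top\Sigma w}=\frac{n'}{2r},$$
as required.

To bound the running time, consider $\Psi=\ln\det\Sigma-\frac r{n'}\sum_j\ln\beta_j$. It is initially polynomial in the input length. Each step decreases it by at least $(\frac32-\ln4)r/n'$. It remains to show that $\Psi\ge0$.

Sort the vectors by non-increasing weight and select a basis greedily, at positions $1=j_1<\dots<j_r$. Any $r$ authentic vectors are independent, so for $k\ge2$,
$$j_k\le\gamma n+k\le(k-1)n'/r+1 .$$
By monotonicity of the weights, $\sum_k\ln\beta_{j_k}\ge\frac r{n'}\sum_j\ln\beta_j$. The vectors are integral, so Cauchy–Binet gives $\det\Sigma\ge\prod_k\beta_{j_k}$. Thus $\Psi\ge0$. ∎

## Appendix C. Proof of Lemma 3

We follow the method of [12]. We may assume $wsh<q$ and $S\neq\emptyset$. The residue of $f$ modulo $(T-c)^s$ is then equivalent to its jet $(f(c),\dots,f^{(s-1)}(c))$.

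Over all $f\in S$ and all $c$ there are fewer than $h^s$ jets. So some non-zero polynomial $Q_0(Y_0,\dots,Y_{s-1})$ with individual degrees less than $h$ vanishes on all of them. Write $Q[f]=Q(f,f',\dots,f^{(s-1)})$. For $f\in S$, the polynomial $Q_0[f]$ has degree less than $wsh$ and vanishes on $\mathbb F$, so it is zero.

Let $Q_{i+1}$ be the derivative of $Q_i$ with respect to the variable of highest index that occurs in it. Since $h<q$, this sequence reaches a non-zero constant. For $f\in S$, let $i(f)$ be the least $i$ with $Q_{i+1}[f]\ne0$. Call $c$ *regular* for $f$ if $Q_{i(f)+1}[f](c)\ne0$. Each $f$ has at least $q-wsh$ regular seeds.

Suppose $c$ is regular for distinct $f,g\in S$ with the same jet at $c$. The jet determines the first $Q_{i+1}$ that does not vanish on it, so $i(f)=i(g)=i$. Let $Y_j$ be the highest variable in $Q_i$. Let $e$ be the order of vanishing of $g-f$ at $c$, so that $j<s\le e<q$. Taylor expansion gives
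$$0=Q_i[g]-Q_i[f]=Q_{i+1}[f]\,(g-f)^{(j)}+(\text{terms of order greater than }e-j\text{ at }c).$$
The first term on the right has order exactly $e-j$, a contradiction.

So the number of distinct jets at $c$ is at least the number of $f\in S$ for which $c$ is regular. Averaging over $c$ proves the lemma. ∎
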